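\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SR}{\mathcal{S}_{\R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{The range of the real angular stability radius\\ over sectorial matrices with prescribed phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

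\begin{document}
\maketitle

\begin{abstract}
The real angular stability radius of a matrix $M\in\C^{n\times n}$ is the least value of the largest phase of a real strictly accretive $\Delta$ that makes $I+M\Delta$ singular. Khong, Mao, Qiu and Ringh expressed it through the two largest phases of $M$ when $M$ is sectorial and complex symmetric. We determine what the phases say about the radius without symmetry. For $n\ge2$ and prescribed phases $\pi>\mu_1\ge\cdots\ge\mu_n>\mu_1-\pi$ with $\mu_1>\pi/2$, we find the exact set of values of the radius. All matrices with these phases have finite radius if and only if $\mu_2\ge\pi/2$ or $\mu_1+\mu_n>\pi$. In that case, and if $\mu_1>\mu_2$, the values fill the half-open interval from $\pi-\mu_1$ to $\pi-\max\{\mu_2,(\mu_1+\mu_n)/2\}$, so the sharp upper bound involves the smallest phase. We exhibit $3\times3$ matrices of infinite radius whose phases give an arbitrarily small value in the symmetric formula. For a rank loss of order $k\le n/2$, with $n$ even or $n\ge4k-2$, we prove that the sharp upper bound is $\pi-\max\{\mu_{2k},(\mu_{2k-1}+\mu_n)/2\}$ whenever this number is below $\pi/2$.
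\end{abstract}

\tableofcontents

\section{Introduction}

A stability radius measures how large a perturbation $\Delta$ must be before $I+M\Delta$ becomes singular \cite{HP}. When size means spectral norm and $\Delta$ may be complex, the radius is determined by the largest singular value of $M$. When $M$ is complex and $\Delta$ must be real, the singular values of $M$ no longer suffice. The radius is then given by the one-parameter formula of \cite{QBRDYD}, which was extended to rank losses of any order in \cite{BRQ}.

Sectorial matrices have phases as well as singular values \cite{FJ,Zhang,WCKQ}, and the size of $\Delta$ can instead be measured by its largest phase. For complex perturbations the answer depends only on the phases of $M$; see \cite{WCKQ}, where higher rank losses are also treated, under constraints on sums of phases. The version with real perturbations, the real angular stability radius $\theta_\R(M)$, was introduced by Khong, Mao, Qiu and Ringh \cite{KMQR}. They obtained two results for matrices with phases $\mu_1\ge\cdots\ge\mu_n$, where $\pi/2<\mu_1<\pi$. For one particular matrix with these phases, $\theta_\R$ equals the complex radius $\pi-\mu_1$. For every complex symmetric matrix with these phases, $\theta_\R$ is an explicit function of $\mu_1$ and $\mu_2$, finite exactly when $\mu_1+\mu_2>\pi$. They left open the behavior of the radius for other sectorial matrices.

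Their results show that the phases do not determine $\theta_\R(M)$, and they identify its smallest possible value. In this paper we ask how large it can be. One might expect the symmetric matrices to be extremal, or at least that only $\mu_1$ and $\mu_2$ matter. Both expectations are wrong. The sharp upper bound is
\[
 \pi-\max\Big\{\mu_2,\ \frac{\mu_1+\mu_n}{2}\Big\}
\]
whenever this number is below $\pi/2$. Theorem~\ref{thm:main} gives the whole set of possible radii, including the cases with infinite radius. It therefore shows how far any extension of the results in \cite{KMQR} that uses only the phases of $M$ can go. Theorem~\ref{thm:rank} treats a rank loss of order $k\le n/2$. Its examples exist in every dimension, and we prove the matching upper bound when $n$ is even or $n\ge4k-2$. We know of no earlier upper bound in terms of phases that is valid for nonsymmetric $M$.

The paper is organized as follows. Section~\ref{sec:background} recalls the definitions, formulates the problem, and gives a $3\times3$ example for which the symmetric criterion fails. Section~\ref{sec:main} states the main results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes.

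\section{Background, problem formulation, and a first example}\label{sec:background}

\paragraph{Notation}
We write $\overline A$, $A^T$ and $A^*$ for the conjugate, the transpose and the conjugate transpose of a matrix, and $\oplus$ for direct sums. The symbols $\Rea$ and $\Ima$ act entrywise. For a subspace $V\subseteq\C^n$ we put $\overline V:=\{\overline y:y\in V\}$. The numerical range of $A$ is $W(A):=\{x^*Ax:\|x\|=1\}$, and $A$ is strictly accretive if $A+A^*\succ0$. A congruence is a map $A\mapsto T^*AT$ with $T$ invertible.

\subsection{Sectorial matrices and their phases}

A square matrix $A$ is sectorial if $0\notin W(A)$. Such a matrix has a factorization
\[
 A=T^*\diag(e^{\ii\phi_1(A)},\ldots,e^{\ii\phi_n(A)})T,
 \qquad \phi_1(A)\ge\cdots\ge\phi_n(A)>\phi_1(A)-\pi,
\]
with $T$ invertible. The phases $\phi_j(A)$ are unique up to a common multiple of $2\pi$, and $\phi_1(A)$ and $\phi_n(A)$ are the extreme arguments of points in $W(A)$; see \cite{Zhang,WCKQ}. The phases of a strictly accretive matrix are taken in $(-\pi/2,\pi/2)$. If the matrix is also real, they are symmetric about zero. For $0\le\alpha\le\pi/2$ let
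\[
 \Sigma_\alpha:=\{re^{\ii t}:r\ge0,\ |t|\le\alpha\}.
\]
For $\alpha<\pi/2$, let $\SR[\alpha]$ be the set of real strictly accretive $\Delta$ with $\phi_1(\Delta)\le\alpha$, that is, with $W(\Delta)\subseteq\Sigma_\alpha$.

\subsection{Problem formulation and a first example}

As in \cite{KMQR}, we consider phase vectors $\mu$ with
\begin{equation}\label{eq:standing}
 n\ge2,\qquad \pi>\mu_1\ge\cdots\ge\mu_n>-\pi/2,\qquad \mu_1-\mu_n<\pi.
\end{equation}
The mirror-image situation reduces to this one by conjugating $M$. Let $\cM_\mu$ be the set of all sectorial matrices with phases $\mu$. Define
\[
 \theta_{\R,k}(M):=\inf\{\phi_1(\Delta):\Delta\in\R^{n\times n}\text{ strictly accretive},\ \rank(I+M\Delta)\le n-k\}.
\]
With the convention $\inf\emptyset=\infty$, this number belongs to $[0,\pi/2)\cup\{\infty\}$. The real angular stability radius is $\theta_\R:=\theta_{\R,1}$. Our problem is to describe
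\[
 \cR_k(\mu):=\{\theta_{\R,k}(M):M\in\cM_\mu\}.
\]
The symmetric members of $\cM_\mu$ contribute a single point to $\cR_1(\mu)$.

\begin{theorem}[{\cite[Thm.~3.1 and Cor.~3.6]{KMQR}}]\label{thm:symmetric}
Assume \eqref{eq:standing}, and let $M=M^T\in\cM_\mu$. If $\mu_1+\mu_2\le\pi$, then $\theta_\R(M)=\infty$. Otherwise
\begin{equation}\label{eq:symmetric}
 \theta_\R(M)=\arccos\left(-\frac{\cos((\mu_1+\mu_2)/2)}{\cos((\mu_1-\mu_2)/2)}\right).
\end{equation}
\end{theorem}

Without symmetry, the radius can be infinite while the right-hand side of \eqref{eq:symmetric} is arbitrarily small.

\begin{proposition}[The symmetric criterion fails for $n=3$]\label{prop:example}
Let $0<t<\sqrt3/2$, let $\varepsilon:=\arctan\sqrt{3-4t^2}\in(0,\pi/3)$, and let
\[
 M_t:=\begin{bmatrix}e^{2\pi\ii/3}&t&0\\-t&e^{\pi\ii/3}&0\\0&0&e^{\pi\ii/3}\end{bmatrix}.
\]
Then $M_t$ has phases $(\pi-\varepsilon,\pi/3,\varepsilon)$ and $\theta_\R(M_t)=\infty$. These phases satisfy $\mu_1+\mu_2>\pi$, and the right-hand side of \eqref{eq:symmetric} tends to zero as $t\to\sqrt3/2$.
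\end{proposition}

\begin{proof}
The leading $2\times2$ block of $M_t$ is $H+\ii P$, where
\[
 H=\diag(-\tfrac12,\tfrac12),\qquad
 P=\begin{bmatrix}\sqrt3/2&-\ii t\\ \ii t&\sqrt3/2\end{bmatrix}\succ0.
\]
The cotangents of its phases are the roots of $\det(H-\lambda P)=\lambda^2(\frac34-t^2)-\frac14$. This gives the phases of $M_t$, and the last assertion follows by substitution.

Write $M_t=M_0+tJ$, with $M_0$ diagonal and $J$ real and skew-symmetric. If $\Delta$ is real and strictly accretive, then so is $\widetilde\Delta:=(\Delta^{-1}+tJ)^{-1}$, and
\[
 I+M_t\Delta=(I+M_0\widetilde\Delta)\widetilde\Delta^{-1}\Delta.
\]
The two largest phases of $M_0$ add up to $\pi$, so this matrix is nonsingular by Theorem~\ref{thm:symmetric}.
\end{proof}

\section{Main results}\label{sec:main}

For $1\le k\le n/2$, put
\[
 L_k:=\pi-\mu_k,\qquad
 U_k:=\pi-\max\Big\{\mu_{2k},\ \frac{\mu_{2k-1}+\mu_n}{2}\Big\},
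\]
so that $L_k\le U_k$. If $k>n/2$ or $\mu_k\le\pi/2$, then $\theta_{\R,k}=\infty$ throughout $\cM_\mu$ (see Lemmas~\ref{lem:witness} and~\ref{lem:minimum}), and we exclude these cases.

\begin{theorem}[Exact range of the real angular stability radius]\label{thm:main}
Assume \eqref{eq:standing} and $\mu_1>\pi/2$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu_1=\mu_2$, then $\cR_1(\mu)=\{\pi-\mu_1\}$.
\item If $\mu_1>\mu_2$, and at least one of $\mu_2\ge\pi/2$ and $\mu_1+\mu_n>\pi$ holds, then
\[
 \cR_1(\mu)=\Big[\,\pi-\mu_1,\ \pi-\max\Big\{\mu_2,\frac{\mu_1+\mu_n}{2}\Big\}\Big).
\]
\item If $\mu_2<\pi/2$ and $\mu_1+\mu_n\le\pi$, then $\cR_1(\mu)=[\pi-\mu_1,\pi/2)\cup\{\infty\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

\begin{theorem}[Rank loss of order $k$]\label{thm:rank}
Assume \eqref{eq:standing}, $1\le k\le n/2$ and $\mu_k>\pi/2$.
\begin{enumerate}[label=(\roman*)]
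\item The least element of $\cR_k(\mu)$ is $L_k$, and $[L_k,\min\{U_k,\pi/2\})\subseteq\cR_k(\mu)$. If $U_k>\pi/2$, then $\infty\in\cR_k(\mu)$.
\item If $\mu_{2k}>\pi/2$, then $\sup\cR_k(\mu)\le\pi-\mu_{2k}$.
\item Suppose that $n$ is even or $n\ge4k-2$. If $U_k<\pi/2$, then $\sup\cR_k(\mu)=U_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

The dimension condition in (iii) always holds for $k=1$. In terms of robustness against a given sector of perturbations, the result reads as follows.

\begin{corollary}[What the phases can certify]\label{cor:certify}
In the setting of Theorem~\ref{thm:rank}, suppose that $n$ is even or $n\ge4k-2$, and let $0\le\alpha<\pi/2$. The property
\[
 \rank(I+M\Delta)>n-k\qquad\text{for all }\Delta\in\SR[\alpha]
\]
holds for every $M\in\cM_\mu$ if and only if $\alpha<L_k$. It holds for at least one $M\in\cM_\mu$ if and only if $\alpha<U_k$.
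\end{corollary}

\begin{proof}
A finite infimum $\theta_{\R,k}(M)$ is attained (Lemma~\ref{lem:witness}), so the property means $\theta_{\R,k}(M)>\alpha$. Now apply parts (i) and (iii) of Theorem~\ref{thm:rank}.
\end{proof}

\begin{remark}[Comparison with the symmetric case]
By Theorem~\ref{thm:main}, the condition $\mu_1+\mu_2>\pi$ guarantees a finite radius without symmetry for $n=2$. It does not do so for any $n\ge3$, as the phases $(\pi-\varepsilon,\pi/3,\ldots,\pi/3,\varepsilon)$ show. Even for $n=2$, no constant multiple of \eqref{eq:symmetric} bounds the radius from above. Indeed, if $\mu_1\to\pi$ while $\mu_2,\ldots,\mu_n\in(0,\pi)$ stay fixed, then \eqref{eq:symmetric} tends to zero, whereas $U_1$ has a limit in $(0,\pi/2)$.
\end{remark}

\begin{remark}[Feedback interpretation]
Suppose that a rational transfer matrix $G$ has $G(\ii\omega)\in\cM_\mu$ at some frequency $\omega$, where $\mu$ satisfies \eqref{eq:standing} and $U_1\le\alpha<\pi/2$. Then some constant real $\Delta\in\SR[\alpha]$ makes $I+G(\ii\omega)\Delta$ singular. No symmetry of $G$ is required.
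\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rank}}\label{sec:proofs}

We first characterize the subspaces on which a real sectorial matrix can agree with a given complex matrix $N$. The simplest ones are those on which the bilinear form $u^TNv$ vanishes, and they yield the upper bounds. For the lower bounds we construct matrices whose bilinear form is very large compared with the sesquilinear form $u^*Nv$, so that other subspaces offer almost no advantage.

\begin{remark}
Compressing a real perturbation to the span of the real and imaginary parts of a kernel vector is the witness-plane method of \cite{KMQR}, which adapts \cite{QBRDYD}. Formula \eqref{eq:line} below is a form of \cite[Lem.~4.2]{KMQR}. The comparison of a Hermitian form with a bilinear one, and the appearance of the index $2k$, go back to the norm problem in \cite{BRQ}. The main new steps are Lemma~\ref{lem:bisector} and the construction in Section~\ref{sec:lower}.
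\end{remark}

\subsection{Auxiliary results}

Put $N:=-\overline M$ and $a_j:=\pi-\mu_j$. As $M$ runs through $\cM_\mu$, the matrix $N$ runs through all matrices
\begin{equation}\label{eq:admissible}
 N=T^*\diag(e^{\ii a_1},\ldots,e^{\ii a_n})T,\qquad
 0<a_1\le\cdots\le a_n<\tfrac{3\pi}2,\quad a_n-a_1<\pi,
\end{equation}
with $T$ invertible. We call these matrices \emph{admissible}, with angles $a$. In this notation,
\[
 L_k=a_k,\qquad U_k=\min\{a_{2k},(a_{2k-1}+a_n)/2\}.
\]
For real invertible $\Delta$ we have $\overline{I+M\Delta}=(\Delta^{-1}-N)\Delta$. Inversion preserves $\SR[\alpha]$, since $\Delta^{-1}$ is congruent to $\Delta^T$ and $W(\Delta^T)=W(\Delta)$. Hence $\theta_{\R,k}(M)$ equals
\[
 \vartheta_k(N):=\inf\{\phi_1(\Gamma):\Gamma\in\R^{n\times n}\text{ strictly accretive},\ \dim\ker(N-\Gamma)\ge k\}.
\]

For $y\ne0$, let $\psi_N(y)\in[a_1,a_n]$ be the argument of $y^*Ny$. Inequalities for $\psi_N$ on a subspace refer to its nonzero vectors. The matrix $N^T$ is admissible with the same angles, and
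\begin{equation}\label{eq:transpose}
 \vartheta_k(N^T)=\vartheta_k(N),\qquad \psi_{N^T}(y)=\psi_N(\overline y).
\end{equation}
Let $v_1,\ldots,v_n$ be the columns of $T^{-1}$, and let $E_j:=\spn\{v_1,\ldots,v_j\}$. Then $\psi_N\le a_j$ on $E_j$, and $\psi_N\ge a_j$ on $\spn\{v_j,\ldots,v_n\}$. For $c\in[a_1,a_n]$, put
\[
 G_c:=\frac{e^{-\ii c}N-e^{\ii c}N^*}{2\ii}=T^*\diag\big(\sin(a_1-c),\ldots,\sin(a_n-c)\big)T.
\]
The number $y^*G_cy=|y^*Ny|\sin(\psi_N(y)-c)$ has the same sign as $\psi_N(y)-c$.

For $Y\in\C^{n\times k}$ of full column rank, define
\[
 A_N(Y):=\begin{bmatrix}Y^*NY&\overline{Y^TNY}\\ Y^TNY&\overline{Y^*NY}\end{bmatrix}.
\]
For $0\le\alpha\le\pi/2$, we call the column space of $Y$ \emph{$\alpha$-feasible} for $N$ if $W(A_N(Y))\subseteq\Sigma_\alpha$. Since $A_N(YC)=(C\oplus\overline C)^*A_N(Y)(C\oplus\overline C)$, this property is independent of the basis and passes to subspaces. It is also preserved under limits of $(N,Y,\alpha)$ in which $Y$ has orthonormal columns.

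\begin{lemma}[Feasible lines]\label{lem:line}
Let $N$ be admissible, let $y\ne0$, and put $h:=y^*Ny$ and $b:=y^TNy$. If $\C y$ is $\alpha$-feasible, then $\psi_N(y)\le\alpha$ and $|b|\le\Rea h$, and the second inequality is strict if $\alpha<\pi/2$. Conversely, if $|b|<\Rea h$, then $\C y$ is $\alpha$-feasible for
\begin{equation}\label{eq:line}
 \alpha=\arctan\frac{\Ima h}{\sqrt{(\Rea h)^2-|b|^2}}.
\end{equation}
\end{lemma}

\begin{proof}
We have $A_N(y)=H+\ii P$ with the Hermitian matrices
\[
 H=\begin{bmatrix}\Rea h&\overline b\\ b&\Rea h\end{bmatrix},\qquad P=\diag(\Ima h,-\Ima h).
\]
Feasibility gives $h\in\Sigma_\alpha$ and $H\succeq0$. Because $0<\psi_N(y)<3\pi/2$, these conditions say that $\psi_N(y)\le\alpha$ and $|b|\le\Rea h$. For the same reason, $\Rea h\ge0$ implies $\Ima h>0$. For $\alpha<\pi/2$, feasibility is equivalent to $H\succeq0$ together with $(\tan\alpha)H\pm P\succeq0$. By considering traces and determinants, this is equivalent to $H\succeq0$ together with
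\[
 \tan^2\alpha\,\big((\Rea h)^2-|b|^2\big)\ge(\Ima h)^2.
\]
Both remaining assertions follow.
\end{proof}

\begin{lemma}[Feasible subspaces determine the radius]\label{lem:witness}
Let $N$ be admissible and $0\le\alpha<\pi/2$. The following are equivalent, and they imply $2k\le n$:
\begin{enumerate}[label=(\alph*)]
\item $\vartheta_k(N)\le\alpha$;
\item $N$ has an $\alpha$-feasible subspace of dimension $k$;
\item $\dim\ker(N-\Gamma)\ge k$ for some $\Gamma\in\SR[\alpha]$.
\end{enumerate}
Moreover, $\min\{\vartheta_k,\pi/2\}$ is continuous on the set of admissible matrices with given angles.
\end{lemma}

\begin{proof}
If $\Gamma$ is real and $\Gamma Y=NY$, then $A_N(Y)=[\,Y\ \ \overline Y\,]^*\Gamma[\,Y\ \ \overline Y\,]$. Thus (a) gives an $\alpha'$-feasible subspace of dimension $k$ for every $\alpha'\in(\alpha,\pi/2)$. Taking a limit of orthonormal bases gives (b). Clearly (c) implies (a).

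Assume (b), let $Y$ be a basis matrix of the subspace, and put
\[
 X:=[\,\Rea Y\ \ \Ima Y\,],\qquad Z:=[\,\Rea(NY)\ \ \Ima(NY)\,],\qquad
 \Omega:=\begin{bmatrix}I&I\\ \ii I&-\ii I\end{bmatrix}.
\]
Then $A_N(Y)=\Omega^*X^TZ\Omega$, so $W(X^TZ)\subseteq\Sigma_\alpha$. For a nonzero $\xi=(\xi_1,\xi_2)\in\R^k\times\R^k$, the vector $y:=Y(\xi_1-\ii\xi_2)$ is nonzero, and Lemma~\ref{lem:line} gives
\[
 \xi^TX^TZ\xi=(\Rea y)^T\Rea(Ny)=\tfrac12\Rea(y^*Ny+y^TNy)>0.
\]
Hence $X^TZ$ is strictly accretive, and in particular $2k\le n$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto $\ker X^T$, and set
\[
 \Gamma:=Z(Z^TX)^{-1}Z^T+\Pi.
\]
Then $\Gamma X=Z$, that is, $\Gamma Y=NY$. If the columns of $X'$ form a basis of $\ker Z^T$, then $[\,X\ \ X'\,]$ is invertible and
\[
 [\,X\ \ X'\,]^T\Gamma[\,X\ \ X'\,]=X^TZ\oplus (X')^T\Pi X'.
\]
The last block is positive definite, or absent if $n=2k$. Therefore $\Gamma\in\SR[\alpha]$, which proves (c).

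By (b), the sets $\{\vartheta_k\le\alpha\}$ with $\alpha<\pi/2$ are closed, so $\min\{\vartheta_k,\pi/2\}$ is lower semicontinuous. Upper semicontinuity is trivial where $\vartheta_k=\infty$. If $\vartheta_k(N)=\alpha<\pi/2$, take $Y$ as above. Then $W(A_N(Y))$ is a compact subset of $\Sigma_\alpha\setminus\{0\}$. So, for each small $\varepsilon>0$, the same subspace is $(\alpha+\varepsilon)$-feasible for all matrices close to $N$.
\end{proof}

We call a subspace $V$ \emph{isotropic} for $N$ if $u^TNv=0$ for all $u,v\in V$, and a vector isotropic if it spans an isotropic line. The matrices $N$ and $N^T$ have the same isotropic subspaces. For such a subspace $A_N(Y)$ is block diagonal, so Lemma~\ref{lem:witness} gives
\begin{equation}\label{eq:isotropic}
 V\text{ isotropic},\quad \dim V=k,\quad \psi_N\le\alpha<\tfrac\pi2\text{ on }V
 \qquad\Longrightarrow\qquad \vartheta_k(N)\le\alpha.
\end{equation}

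The lower endpoint of the range is now easy to find. For $k=1$ it is given by \cite[Prop.~2.4]{KMQR}.

\begin{lemma}[Lower endpoint]\label{lem:minimum}
Every admissible $N$ with angles $a$ satisfies $\vartheta_k(N)\ge a_k$. If $2k\le n$ and $a_k<\pi/2$, then equality holds for some such $N$.
\end{lemma}

\begin{proof}
Every $k$-dimensional subspace meets $\spn\{v_k,\ldots,v_n\}$ nontrivially, so the inequality follows from Lemmas~\ref{lem:line} and~\ref{lem:witness}. For equality, choose $T$ unitary with $v_j=(e_{2j-1}-\ii e_{2j})/\sqrt2$ for $j\le k$, where $e_1,\ldots,e_n$ is the standard basis. Then $v_l^TNv_j=e^{\ii a_j}v_l^Tv_j=0$ for $j,l\le k$, and \eqref{eq:isotropic} applies to $E_k$.
\end{proof}

The next fact is known; it follows from the anti-triangular Schur form of \cite{MMMM}. We include a short proof.

\begin{lemma}[Isotropic subspaces of half dimension]\label{lem:half}
A bilinear form on a complex vector space of dimension $2m$, symmetric or not, has an isotropic subspace of dimension $m$.
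\end{lemma}

\begin{proof}
Let $B$ be the matrix of the form. Suppose first that $\det(B-\lambda B^T)$ has $2m$ distinct roots, none of them $0$ or $\pm1$. The roots come in pairs $\{\lambda,1/\lambda\}$. Select one root $\lambda_j$ from each pair, and a vector $y_j\ne0$ with $By_j=\lambda_jB^Ty_j$. These $m$ vectors are independent, and
\[
 y_l^TBy_j=\lambda_j\,y_j^TBy_l=\lambda_j\lambda_l\,y_l^TBy_j.
\]
Since $\lambda_j\lambda_l\ne1$, their span is isotropic. The matrices just considered form a Zariski open set. It contains $\bigoplus_{j=1}^m\left[\begin{smallmatrix}0&1\\ j+1&0\end{smallmatrix}\right]$ and is therefore dense. The general case follows by taking a limit of orthonormal bases.
\end{proof}

\subsection{Upper bounds based on isotropic subspaces}

The next lemma explains why the midpoint of two phases appears in the answer.

\begin{lemma}[Bisector inequality]\label{lem:bisector}
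Let $N$ be admissible and $V$ isotropic. Then $V\cap\overline V=\{0\}$. If $u\in V$ and $w\in\overline V$ are not both zero, then $p:=u^*Nu+w^*Nw$ is nonzero and has an argument $\angle p$ with
\[
 a_1\le\angle p\le\frac{\psi_N(u+w)+a_n}{2}.
\]
\end{lemma}

\begin{proof}
For $u\in V$ and $w\in\overline V$ we have $w^*Nu=\overline w^{\,T}Nu=0$. A vector $y\in V\cap\overline V$ therefore has $y^*Ny=0$, and so $y=0$. Put $q:=u^*Nw$. For $|\zeta|=1$ the vector $u+\zeta w$ is nonzero, and
\[
 (u+\zeta w)^*N(u+\zeta w)=p+\zeta q.
\]
Thus the circle with center $p$ and radius $|q|$ lies in the convex set $\{re^{\ii t}:r>0,\ a_1\le t\le a_n\}$. The disc it bounds lies there too, so $|q|<|p|$. The arguments of the points on the circle fill the interval $[\angle p-\eta,\angle p+\eta]$, where $\eta=\arcsin(|q|/|p|)$. Taking $\zeta=1$ gives $\angle p-\eta\le\psi_N(u+w)$, and also $\angle p+\eta\le a_n$. Adding these two inequalities completes the proof.
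\end{proof}

\begin{proposition}[Isotropic subspaces with small phase]\label{prop:upper}
Let $N$ be admissible and $2k\le n$.
\begin{enumerate}[label=(\alph*)]
\item There is an isotropic subspace of dimension $k$ on which $\psi_N\le a_{2k}$.
\item Suppose that $n$ is even or $n\ge4k-2$, and put $c:=(a_{2k-1}+a_n)/2$. For at least one $\widetilde N\in\{N,N^T\}$, there is an isotropic subspace of dimension $k$ on which $\psi_{\widetilde N}\le c$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), apply Lemma~\ref{lem:half} to the restriction of the form to $E_{2k}$.

For (b), choose a subspace $F=\overline F$ of even dimension that contains $E:=E_{2k-1}$. If $n$ is even, take $F=\C^n$. Otherwise, enlarge $E+\overline E$ by real vectors until its dimension is $4k-2$. Lemma~\ref{lem:half} gives an isotropic subspace $V\subseteq F$ of half the dimension, and $F=V\oplus\overline V$ by Lemma~\ref{lem:bisector}. Define a Hermitian form on $F$ by
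\[
 g(u+w):=u^*G_cu+w^*G_cw=\Ima\big(e^{-\ii c}(u^*Nu+w^*Nw)\big),\qquad u\in V,\ w\in\overline V.
\]
If $0\ne u+w\in E$, then $\psi_N(u+w)\le a_{2k-1}$. Lemma~\ref{lem:bisector} then gives $\angle p\in[a_1,c]$, and hence $g(u+w)\le0$.

It follows that $g$ has at least $2k-1$ nonpositive eigenvalues. But $g$ is the direct sum of the restrictions of $G_c$ to $V$ and to $\overline V$, so one of these restrictions has at least $k$ nonpositive eigenvalues. Thus there is a $k$-dimensional subspace $V_0\subseteq V$ such that $\psi_N\le c$ on $V_0$, or $\psi_N\le c$ on $\overline{V_0}$. In the second case, $\psi_{N^T}\le c$ on $V_0$ by \eqref{eq:transpose}.
\end{proof}

For $k=1$ we also need to know that the resulting bound is not attained.

\begin{proposition}[Strict inequalities]\label{prop:strict}
Let $N$ be admissible with $a_1<a_2$, and put $c:=(a_1+a_n)/2$.
\begin{enumerate}[label=(\alph*)]
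\item If $a_2\le\pi/2$, then $\vartheta_1(N)<a_2$.
\item If $c<\min\{a_2,\pi/2\}$, then $\vartheta_1(N)<c$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:isotropic}, it suffices to find an isotropic vector $y$ with $y^*G_{a_2}y<0$. Note that $G_{a_2}v_2=0$ and $v_1^*G_{a_2}v_1=\sin(a_1-a_2)<0$. Put $S:=N+N^T$, so that $y\ne0$ is isotropic exactly when $y^TSy=0$. The matrix $S$ is nonsingular, because $y^*Sy=y^*Ny+\overline y^{\,*}N\overline y\ne0$ for $y\ne0$.

If the polynomial $z\mapsto(v_1+zv_2)^TS(v_1+zv_2)$ has a complex root, take $y=v_1+zv_2$ at this root. Otherwise the polynomial is constant, so $v_1^TSv_2=v_2^TSv_2=0$. Choose $w$ with $w^TSv_2\ne0$, and let
\[
 f(t,z):=(v_2+tv_1+zw)^TS(v_2+tv_1+zw).
\]
At the origin, $f=\partial_tf=0$ and $\partial_zf\ne0$. The implicit function theorem gives $z(t)=O(t^2)$ such that $y:=v_2+tv_1+z(t)w$ is isotropic. For small $t>0$,
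\[
 y^*G_{a_2}y=t^2\sin(a_1-a_2)+O(t^3)<0.
\]

(b) By Proposition~\ref{prop:upper}(b) and \eqref{eq:transpose}, we may assume that some isotropic vector $y$ has $\psi_N(y)\le c$. If the inequality is strict, we are done by \eqref{eq:isotropic}. So let $\psi_N(y)=c$. Since $a_1<c<a_2$, the matrix $G_c$ is nonsingular. For $y_t:=y-tG_cy$ we have
\[
 y_t^*G_cy_t=-2t\|G_cy\|^2+O(t^2),\qquad y_t^TNy_t=O(t).
\]
Hence $\psi_N(y_t)=c-\kappa t+O(t^2)$ for some $\kappa>0$. Since $\Rea(y^*Ny)>0$, formula \eqref{eq:line} applies to $y_t$ for small $t$, and it gives the angle $\psi_N(y_t)+O(t^2)$. This angle is below $c$ for small $t>0$, and Lemma~\ref{lem:witness} finishes the proof.
\end{proof}

\subsection{Matrices that approach the upper bound}\label{sec:lower}

For $c\in\R$, $0\le\delta<\pi/2$ and $K\ge1$, put $s:=\sin\delta$ and
\[
 B_K=B_K(c,\delta):=e^{\ii c}\,Q\begin{bmatrix}K&2s\\0&K^{-1}\end{bmatrix}Q^*,\qquad
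 Q:=\frac1{\sqrt2}\begin{bmatrix}1&1\\-\ii&\ii\end{bmatrix}.
\]
Let $C_K:=Q\diag(K^{-1/2},K^{1/2})$. From $Q^*Q=I$ and $Q^TQ=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ we get
\begin{equation}\label{eq:block}
 C_K^*B_KC_K=e^{\ii c}\begin{bmatrix}1&2s\\0&1\end{bmatrix},\qquad
 C_K^TB_KC_K=e^{\ii c}\begin{bmatrix}0&K^{-1}\\K&2sK\end{bmatrix}.
\end{equation}
The numerical range of the first matrix is the disc with center $e^{\ii c}$ and radius $\sin\delta$. Hence $B_K$ has phases $c\pm\delta$ for every $K$. The second identity gives, for $x\in\C^2$,
\begin{equation}\label{eq:factor}
 (C_Kx)^TB_K(C_Kx)=e^{\ii c}K\,\ell(x)\ell'(x),\qquad
 \ell(x):=x_2,\quad \ell'(x):=(1+K^{-2})x_1+2sx_2.
\end{equation}

For $k=1$, we place the two extreme angles in one such block.

\begin{lemma}[One block]\label{lem:base}
Let $a$ be as in \eqref{eq:admissible}, with $n\ge2$. Put $c:=(a_1+a_n)/2$, $\delta:=(a_n-a_1)/2$ and
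\[
 N_K:=B_K(c,\delta)\oplus\diag(e^{\ii a_2},\ldots,e^{\ii a_{n-1}}),
\]
where the second summand is absent if $n=2$. Then $N_K$ is admissible with angles $a$.
\begin{enumerate}[label=(\alph*)]
\item If $0\le\alpha\le\pi/2$ and $\alpha<\min\{a_2,c\}$, then $N_K$ has no $\alpha$-feasible line for all large $K$.
\item If $a_2>\pi/2$ and $c\ge\pi/2$, then $\vartheta_1(N_K)=\infty$ for all large $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write a nonzero vector as $y=(C_Kx,z)$, with $x\in\C^2$ and $z=(z_2,\ldots,z_{n-1})$. Put $h:=y^*N_Ky$ and $b:=y^TN_Ky$. By \eqref{eq:block},
\[
 h=h_0+2\ii se^{\ii c}\Ima(\overline{x_1}x_2),\qquad
 h_0:=e^{\ii c}r+\sum_{j=2}^{n-1}e^{\ii a_j}|z_j|^2,
\]
where $r:=\|x\|^2+2s\Rea(\overline{x_1}x_2)\ge(1-s)\|x\|^2$. In particular, $h_0$ is nonzero and has an argument in $[\min\{a_2,c\},a_n]$. By \eqref{eq:factor},
\[
 |\Ima(\overline{x_1}x_2)|\le\big|\Ima\big(\overline{\ell(x)}\ell'(x)\big)\big|\le|\ell(x)\ell'(x)|\le\frac{|b|+\|z\|^2}{K}.
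\]
Therefore
\begin{equation}\label{eq:error}
 |h-h_0|\le\frac2K\big(|b|+\|z\|^2\big).
\end{equation}

(a) Suppose that $\C y$ is $\alpha$-feasible. By Lemma~\ref{lem:line}, $|b|\le|h|$ and $\psi_{N_K}(y)\le\alpha$. Also $|h|\ge\Rea(e^{-\ii c}h)\ge\|z\|^2\cos\delta$. Thus \eqref{eq:error} gives
\[
 |h_0/h-1|\le\varepsilon_K:=\frac2K\Big(1+\frac1{\cos\delta}\Big).
\]
The arguments of $h$ and $h_0$ both lie in $[a_1,a_n]$, an interval shorter than $\pi$. Once $\varepsilon_K<1$, they therefore differ by at most $\arcsin\varepsilon_K$. It follows that $\alpha\ge\min\{a_2,c\}-\arcsin\varepsilon_K$, which is false for large $K$.

(b) Choose $\kappa\in(0,1]$ with $\cos a_j\le-\kappa$ for $2\le j\le n-1$. Since $\cos c\le0$, we have $\Rea h_0\le-\kappa\|z\|^2$. For $K\ge2/\kappa$, inequality \eqref{eq:error} then gives $\Rea h\le|b|$ for every $y$. By Lemmas~\ref{lem:line} and~\ref{lem:witness}, $\vartheta_1(N_K)=\infty$.
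\end{proof}

To reach higher $k$, we show that an additional block with large $K$ raises the maximal dimension of a feasible subspace by at most one, whatever the phases of the block are.

\begin{lemma}[Adding a block]\label{lem:add}
Let $k\ge2$ and $0\le\alpha\le\pi/2$, and suppose that $N'$ has no $\alpha$-feasible subspace of dimension $k-1$. Fix $c$ and $\delta$ such that $N_K:=B_K(c,\delta)\oplus N'$ is admissible. Then $N_K$ has no $\alpha$-feasible subspace of dimension $k$ for all large $K$.
\end{lemma}

\begin{proof}
Suppose that such subspaces $V_K$ exist along a sequence $K\to\infty$. Write $y=(C_Kx,z)$, and equip $V_K$ with the inner product whose squared norm is $\|x\|^2+\|z\|^2$. For unit vectors $y\in V_K$, Lemma~\ref{lem:line} and \eqref{eq:block} give $|y^TN_Ky|\le|y^*N_Ky|=O(1)$. By \eqref{eq:factor},
\begin{equation}\label{eq:product}
 |\ell(x)\ell'(x)|=O(1/K)
\end{equation}
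uniformly over these vectors.

Any two linear functionals $\ell,\ell'$ on $V_K$ have a product of modulus at least $\frac12\|\ell\|\|\ell'\|$ at some unit vector. Indeed, if both are nonzero, choose unit vectors $f,f'$ at which they attain their norms in modulus, with $\langle f,f'\rangle\ge0$. The modulus of the product at $(f+f')/\|f+f'\|$ is $\frac12(1+\langle f,f'\rangle)\|\ell\|\|\ell'\|$. Hence \eqref{eq:product} shows that one of $\ell,\ell'$ has norm $O(K^{-1/2})$ on $V_K$.

Choose a $(k-1)$-dimensional subspace of $V_K$ on which the \emph{other} functional vanishes, and write an orthonormal basis of it as
\[
 Y_K=\begin{bmatrix}C_KX_K\\Z_K\end{bmatrix},\qquad X_K^*X_K+Z_K^*Z_K=I_{k-1}.
\]
Since $\|x\|\le3(|\ell(x)|+|\ell'(x)|)$, we have $X_K\to0$. Along a subsequence, $Z_K$ then converges to a matrix $Z$ with orthonormal columns. All columns of $X_K$ lie on a single line in $\C^2$, and the quadratic form \eqref{eq:factor} vanishes on that line. Thus $(C_KX_K)^TB_K(C_KX_K)=0$ exactly. Together with \eqref{eq:block}, this gives
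\[
 Y_K^TN_KY_K=Z_K^TN'Z_K\longrightarrow Z^TN'Z,\qquad Y_K^*N_KY_K\longrightarrow Z^*N'Z.
\]
So $A_{N_K}(Y_K)\to A_{N'}(Z)$. The column space of $Z$ is therefore $\alpha$-feasible for $N'$ and has dimension $k-1$, a contradiction.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
(i) The least element is $a_k=L_k$ by Lemma~\ref{lem:minimum}. Let $0\le\alpha\le\pi/2$ with $\alpha<U_k$. Lemma~\ref{lem:base}(a), applied to the angles $a_{2k-1},\ldots,a_n$, gives a matrix of size $n-2k+2$ with no $\alpha$-feasible line. For $j=k-1,\ldots,1$ in turn, add a block with phases $a_{2j-1}$ and $a_{2j}$, choosing its parameter $K$ by Lemma~\ref{lem:add}. The result is an admissible matrix $N$ with angles $a$ and no $\alpha$-feasible subspace of dimension $k$. By Lemma~\ref{lem:witness}, $\vartheta_k(N)>\alpha$. If $U_k>\pi/2$, we may take $\alpha=\pi/2$ and obtain $\vartheta_k(N)=\infty$.

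The admissible matrices with angles $a$ form a connected set, since the group of invertible complex matrices is connected. On this set, the continuous function $\min\{\vartheta_k,\pi/2\}$ takes the value $L_k$, and its supremum is at least $\min\{U_k,\pi/2\}$. It therefore takes every value in $[L_k,\min\{U_k,\pi/2\})$.

(ii) This follows from Proposition~\ref{prop:upper}(a) and \eqref{eq:isotropic}.

(iii) Proposition~\ref{prop:upper}, \eqref{eq:isotropic} and \eqref{eq:transpose} give $\vartheta_k(N)\le U_k$ for every admissible $N$ with angles $a$. By (i), the supremum equals $U_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c:=(a_1+a_n)/2$, so that $U_1=\min\{a_2,c\}$. Part (i) follows from parts (i) and (ii) of Theorem~\ref{thm:rank}.

In case (ii) we have $a_1<a_2$, and $a_2\le\pi/2$ or $c<\pi/2$. Hence $U_1\le\pi/2$. By Theorem~\ref{thm:rank}(i), $\cR_1(\mu)$ contains $[L_1,U_1)$ and nothing smaller. If $a_2\le c$, then $U_1=a_2\le\pi/2$ and Proposition~\ref{prop:strict}(a) applies. If $c<a_2$, then $U_1=c<\pi/2$ and Proposition~\ref{prop:strict}(b) applies. In both cases $\vartheta_1(N)<U_1$ for every $N$ with angles $a$.

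In case (iii) we have $a_2>\pi/2$ and $c\ge\pi/2$, so $U_1\ge\pi/2$. By Theorem~\ref{thm:rank}(i), the finite values are exactly those in $[L_1,\pi/2)$. Lemma~\ref{lem:base}(b) supplies the value $\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every phase vector satisfying \eqref{eq:standing}, we have determined all values that the real angular stability radius can take. When the radius is finite throughout $\cM_\mu$, its supremum is set by the larger of two angles, the second phase and the midpoint of the phase interval. The value found in \cite{KMQR} for symmetric matrices is not the largest one whenever it is finite and $\mu_1>\mu_2$. The supremum is approached instead by matrices that couple the largest phase to the smallest in a single ill-conditioned $2\times2$ block.

Two questions remain for $k\ge2$. We have not determined when the supremum $U_k$ is attained. We have also not proved the midpoint bound of Proposition~\ref{prop:upper}(b) for odd $n$ with $2k<n<4k-2$, the first such case being $n=5$, $k=2$. In these dimensions, parts (i) and (ii) of Theorem~\ref{thm:rank} still hold, and they give $\sup\cR_k(\mu)=U_k$ if $\mu_{2k}>\pi/2$ and $2\mu_{2k}\ge\mu_{2k-1}+\mu_n$.

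\end{document}
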